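# On Linear Convergence of the Bregman Gradient Method without a Lower Control Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Bolte, Chen, Teboulle and Wang proved linear convergence of the Bregman gradient method with kernel $h$ under three hypotheses: $Lh-f$ is convex, a gradient dominated inequality holds at the unit step size, and a "lower control function" links the unit step to the step $\lambda$ in use. We show how to do without the control function. Suppose that $Lh-f$ and $f+\ell h$ are convex, and that $f$ satisfies the Polyak–Łojasiewicz inequality with constant $\mu$ in the Hessian metric of $h$, or a version of it that needs no second derivatives. Then, for every Legendre kernel, a step of size $\lambda\le1/L$ multiplies the optimality gap by at most $(1+\lambda\ell)^{-2\mu/\ell}$, read as $e^{-2\mu\lambda}$ when $\ell=0$. This factor is the exact worst case over all such pairs $(f,h)$, and the lower curvature bound cannot be omitted. For the original unit-step inequalities, we delete the control function when $h$ has a positive symmetry coefficient or is the Burg entropy, and for the other classical entropies under a one-sided slope bound on $f$. A counterexample shows that it cannot be deleted in general.

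**Keywords:** Bregman distance, mirror descent, nonconvex minimization, relative smoothness, gradient dominated inequality, exact linear rate.

**AMS Mathematics Subject Classification:** Primary 65K05, 90C26; Secondary 90C30.

## 1 Introduction

Much of the theory of the gradient method rests on two inequalities. The descent lemma bounds the progress of a step from below by the squared norm of the gradient. The Polyak–Łojasiewicz inequality [20],
$$\tfrac12\|\nabla f(x)\|^2\ge\mu\,\Delta(x),\qquad \Delta:=f-\inf f, \tag{1.1}$$
compares that norm with the optimality gap. Together they give a linear rate without convexity.

The first inequality extends to every Legendre kernel $h$. If $Lh-f$ is convex, a descent lemma holds for the Bregman distance $D_h$ [3, 16], and the associated step of size $t$ is
$$x_t^+:=\nabla h^*(\nabla h(x)-t\nabla f(x)).$$
To extend the second, Bauschke, Bolte, Chen, Teboulle and Wang [2] proposed the unit-step inequalities
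$$\text{(GD1)}\quad D_h(x_1^+,x)\ge\tau\Delta(x),\qquad\qquad\text{(GD2)}\quad D_h(x,x_1^+)\ge\tau\Delta(x).$$
Since the method usually needs a step smaller than $1$, they also assumed a positive *lower control function* $\theta$ (their Assumption C):
$$D_h(x_t^+,x)\ge\theta(t)\,D_h(x_1^+,x)\quad\text{for all }x. \tag{1.2}$$
Let $\alpha(h)$ be the symmetry coefficient of $h$. Their main result [2, Theorem 4.3] says that, under (GD1) and (1.2), a step with $0<\lambda L<1+\alpha(h)$ multiplies $\Delta$ by at most
$$1-\Big(\frac{1+\alpha(h)}{\lambda}-L\Big)\theta(\lambda)\tau. \tag{1.3}$$

As noted in [2], (1.2) is hard to verify. It is still assumed in recent work [13], [19, Section 6.3]. One can avoid it by imposing the domination at a fixed step comparable to the one in use, as Fatkhullin and He [15] do for strongly convex kernels. For convex problems, one can instead assume restricted forms of relative strong convexity and of symmetry [10].

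A simpler extension of (1.1) involves no step size:
$$\tfrac12\big\langle\nabla f(x),\nabla^2h(x)^{-1}\nabla f(x)\big\rangle\ge\mu\,\Delta(x). \tag{1.4}$$
It gives exponential decay along the mirror flow for any smooth kernel [9]. The discrete-time results known to us all restrict the kernel. Chen and So [7] obtain a local linear rate for the Boltzmann–Shannon entropy (see also [6]). Niu [18] treats a damped difference-of-convex scheme, whose kernel is smooth and strongly convex. Even to drive the left side of (1.4) to zero, Elshiaty and Petra [14] assume a bound on the variation of the metric along a step. This leaves the following question.

*Does (1.4) give linear convergence of the Bregman gradient method for an arbitrary Legendre kernel, with no control on how the geometry varies?*

We prove that it does, provided that $f+\ell h$ is also convex for some $\ell$ (Theorem 4.1). This covers convex objectives and the smooth adaptable functions of [5]. For $\lambda\le1/L$ our rate is the exact worst case over all kernels, and (1.4) is necessary for that rate to hold at all small steps. The lower curvature bound is not required in [2], but the answer is negative without it (Proposition 4.2).

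We then return to the setting of [2], with (GD1) or (GD2). Theorem 4.5 removes (1.2), with no lower curvature bound, when $\alpha(h)>0$ and for the Burg entropy. It does so for the remaining kernels of [2, Example 2.2] under a slope bound on $f$. It also covers every kernel when $\ell\ge0$, $L+\ell<1$ and $\lambda L\le1$. Proposition 4.6 shows that neither the slope bound nor the threshold $1$ can be dropped.

The main idea is to apply the gradient inequality along a whole path joining two consecutive iterates. The path comes from the known fact that a Bregman gradient step is a proximal step for the kernel $h-\lambda f$; see, e.g., [1]. Differentiating an envelope with respect to the step is a device from the theory of Hamilton–Jacobi equations [4]. It was applied to the Euclidean proximal point method under (1.1) in [8, Appendix B.2].

**Notation.** We follow [21]. We write $h^*$ for the conjugate of $h$, $U:=\operatorname{int}\operatorname{dom}h$, and $\ell_+:=\max\{\ell,0\}$.

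## 2 Preliminaries: the Kernel, the Problem and the Step

### 2.1 Legendre Kernels

A closed proper convex function $h$ on $\mathbb R^n$ is *Legendre* if it is essentially smooth and strictly convex on $U$. Then $h^*$ is Legendre, $\operatorname{dom}\partial h=U$, and $\nabla h:U\to\operatorname{int}\operatorname{dom}h^*$ is a homeomorphism with inverse $\nabla h^*$ [21, Section 26].

For any differentiable $g$, put $D_g(u,x):=g(u)-g(x)-\langle\nabla g(x),u-x\rangle$. For $u,x,y\in U$ we have $D_h(u,x)=D_{h^*}(\nabla h(x),\nabla h(u))$ and
$$D_h(u,y)=D_h(u,x)+D_h(x,y)+\langle\nabla h(x)-\nabla h(y),u-x\rangle. \tag{2.1}$$
The *symmetry coefficient* $\alpha(h)\in[0,1]$ of [3] is the infimum of $D_h(x,u)/D_h(u,x)$ over distinct $x,u\in U$.

### 2.2 The Problem and the Standing Assumptions

We minimize $f$ over $\overline{\operatorname{dom}h}$. Let $\nu$ be the optimal value and $\Delta:=f-\nu$.

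**Assumption A.** The kernel $h$ is Legendre. The function $f$ is lower semicontinuous, finite on $\operatorname{dom}h$ and differentiable on $U$, and $\nu>-\infty$. For some $L>0$,
$$\text{(LC)}\qquad Lh-f\text{ is convex on }U,\text{ that is, }D_f\le LD_h.$$

For $x\in U$, the $t\ge0$ with $\nabla h(x)-t\nabla f(x)\in\operatorname{int}\operatorname{dom}h^*$ form an interval $[0,T_x)$, on which $x_t^+$ is defined. The *Bregman gradient method* (BG) starts at $x_0\in U$ and sets
$$x_{k+1}:=(x_k)_\lambda^+,\qquad \Delta_k:=\Delta(x_k).$$

**Assumption B.** The step size satisfies $0<\lambda<T_x$ for all $x\in U$.

Both assumptions hold throughout. The second is automatic if $\operatorname{dom}h^*=\mathbb R^n$ or, by the next lemma, if $\lambda L<1$. Where stated, we also use the following condition, with $\ell>-L$:
$$\text{(WC)}\qquad f+\ell h\text{ is convex on }U,\text{ that is, }D_f\ge-\ell D_h.$$

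For $0\le t<T_x$ define
$$\varphi_x(t):=D_h(x,x_t^+),\qquad S_x(t):=D_h(x,x_t^+)+D_h(x_t^+,x),$$
and set $S_x(t):=+\infty$ for $t\ge T_x$.

**Lemma 2.1 (one step).** *Let $x\in U$ and $0\le t<T_x$.*

(i) *The function $\varphi_x$ is convex and $C^1$, with $\varphi_x(0)=\varphi_x'(0)=0$. Moreover,*
$$S_x(t)=t\varphi_x'(t),\qquad t\langle\nabla f(x),x_t^+-x\rangle+D_h(x_t^+,x)=-\varphi_x(t). \tag{2.2}$$
*If $T_x<\infty$, then $\varphi_x'(t)\to\infty$ as $t\uparrow T_x$.*

(ii) *We have $T_x\ge1/L$ and $f(x)-f(x_t^+)\ge\big(1-\frac{tL}{1+\alpha(h)}\big)\varphi_x'(t)$.*

(iii) *Under* (WC), *$f(x)-f(x_t^+)\le(1+t\ell_+)\varphi_x'(t)$.*

*Proof.* Put $y=\nabla h(x)$ and $g=\nabla f(x)$. Then $\varphi_x(t)=h^*(y-tg)-h^*(y)+t\langle g,x\rangle$, so $\varphi_x'(t)=\langle g,x-x_t^+\rangle$. Since $tg=\nabla h(x)-\nabla h(x_t^+)$, we get (2.2). The blow-up at $T_x$ follows from the essential smoothness of $h^*$ [21, Lemma 26.2].

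By (LC), $\nu\le f(x)+\langle g,u-x\rangle+LD_h(u,x)$ for all $u\in U$. Hence $y-g/L\in\operatorname{dom}h^*$, and $T_x\ge1/L$ because $y$ is an interior point. The two remaining inequalities follow from
$$f(x)-f(x_t^+)=\varphi_x'(t)-D_f(x_t^+,x),\qquad (1+\alpha(h))D_h(x_t^+,x)\le t\varphi_x'(t).\qquad\blacksquare$$

## 3 The Tools

### 3.1 Gradient Domination at Small Steps

**Definition 3.1 (small-step domination).** Let $X\subset U$ and $\mu>0$. For $0<\varepsilon<1/L$, we say that $(\mathrm{SD}_\varepsilon)$ holds on $X$ with constant $\mu$ if
$$\sup_{0<s\le\varepsilon}\frac{D_h(x,x_s^+)}{s^2}\ge\mu\Delta(x)\qquad\forall x\in X.$$
Condition $(\mathrm{SD}_0)$ is the same inequality with $\limsup_{s\downarrow0}$ in place of the supremum. It implies every $(\mathrm{SD}_\varepsilon)$ with the same constant.

The step $s$ that witnesses the inequality may depend on $x$ and may be arbitrarily small.

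**Remark 3.2.** (a) If $h$ is $C^2$ with positive definite Hessian, then $\varphi_x''(0)=\langle\nabla f(x),\nabla^2h(x)^{-1}\nabla f(x)\rangle$, so $(\mathrm{SD}_0)$ is exactly (1.4). If moreover $h=\sum_ih_i(x_i)$, it is the classical inequality (1.1) in the coordinates $\int^{x_i}\sqrt{h_i''}$. These are $2\sqrt{x_i}$ for the Boltzmann–Shannon entropy and $\ln x_i$ for the Burg entropy.

(b) The hypotheses (GD1) and (1.2) of [2] imply $(\mathrm{SD}_\varepsilon)$ for every $\varepsilon\in(0,1/L)$. Indeed, convexity gives
$$\varphi_x(\varepsilon)\ge S_x(\varepsilon/2)\ge\theta(\varepsilon/2)\tau\Delta(x).$$
If $\theta(t)\ge\theta_0t^2$ near $0$, as in [2, Remark 3.11(b)], they imply $(\mathrm{SD}_0)$ with $\mu=\theta_0\tau$. To see this, integrate $(\varphi_x(t)/t)'=D_h(x_t^+,x)/t^2$.

(c) The converse fails. Let $h(x)=x\ln x-x$ and $f(x)=(1+x)\ln(1+x)-x\ln x$. Then $f$ is increasing and concave, and (WC) holds with $\ell=1$. Since $xf'(x)^2/f(x)\to\infty$ as $x\downarrow0$, condition $(\mathrm{SD}_0)$ holds on each sublevel set. But $D_h(x_1^+,x)\le x=o(f(x))$, so (GD1) fails near the minimizer $0$.

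### 3.2 A Path between Consecutive Iterates

The next lemma accounts for the decrease in one step through small steps taken at intermediate points.

**Lemma 3.3 (interpolating path).** *Assume* (WC) *and $\lambda L\le1$, and let $x\in U$. There are points $z_\sigma\in U$, $\sigma\in[0,\lambda]$, with $z_0=x_\lambda^+$ and $z_\lambda=x$, such that $E(\sigma):=\Delta(z_\sigma)$ is nondecreasing on $[0,\lambda]$ and continuous on $[0,\lambda)$. Moreover, for $0<s\le\sigma<\lambda$ and $\sigma':=(\sigma-s)/(1+s\ell)$,*
$$\frac1s\int_0^sE\big(\sigma'+(1+\sigma'\ell)v\big)\,dv\le E(\sigma)-\frac{\varphi_{z_\sigma}(s)}s. \tag{3.1}$$

*Proof.* For $u\in U$ let
$$\psi_\sigma(u):=D_h(u,x_\lambda^+)-\sigma\Delta(u).$$
By (LC), $\psi_\sigma$ is convex for $\sigma\le\lambda$ and strictly convex for $\sigma<\lambda$. The point $z_0:=x_\lambda^+$ minimizes $\psi_0$. The point $z_\lambda:=x$ minimizes $\psi_\lambda$, because
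$$\nabla\psi_\lambda(x)=\nabla h(x)-\nabla h(x_\lambda^+)-\lambda\nabla f(x)=0.$$

For $0<\sigma<\lambda$, write $\psi_\sigma=(1-\sigma/\lambda)\psi_0+(\sigma/\lambda)\psi_\lambda$. The closed function $D_h(\cdot,x_\lambda^+)$ is coercive, since $\nabla h(x_\lambda^+)\in\operatorname{int}\operatorname{dom}h^*$. The closure of $\psi_\lambda$ is convex and bounded below. Their combination therefore has a minimizer $z_\sigma$. Both functions are finite on the open set $U$, so the subdifferential sum rule gives $\partial h(z_\sigma)\ne\emptyset$. Thus $z_\sigma\in U$, and $z_\sigma$ is unique.

Fix $\sigma<\lambda$ and a small closed ball in $U$ centered at $z_\sigma$. As $t\to\sigma$, $\psi_t\to\psi_\sigma$ uniformly on the ball. Eventually $\psi_t$ is larger on the whole boundary than at the center, and then $z_t$ lies in the ball by convexity. This proves continuity.

Next let
$$\Phi(\sigma):=-\min\psi_\sigma=\max_{u\in U}\{\sigma\Delta(u)-D_h(u,x_\lambda^+)\}.$$
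This is a maximum of affine functions of $\sigma$, and $E(\sigma)$ is a subgradient at $\sigma$. Hence $E$ is nondecreasing and $\Phi$ is a primitive of $E$.

Finally, take $s,\sigma,\sigma'$ as in the statement. Then $0\le\sigma'<\sigma$ and
$$\sigma-\sigma'=s(1+\sigma'\ell),\qquad 1+\sigma\ell=(1+\sigma'\ell)(1+s\ell). \tag{3.2}$$
Write $z=z_\sigma$. From $\nabla\psi_\sigma(z)=0$ we get $\nabla\psi_{\sigma'}(z)=(\sigma-\sigma')\nabla f(z)$. From (WC) we get $D_{\psi_{\sigma'}}=D_h-\sigma'D_f\le(1+\sigma'\ell)D_h$. Therefore, for $u\in U$,
$$\psi_{\sigma'}(u)\le\psi_{\sigma'}(z)+(1+\sigma'\ell)\big[s\langle\nabla f(z),u-z\rangle+D_h(u,z)\big].$$
Let $u$ be the step of size $s$ from $z$, which exists since $s<1/L$. By (2.2), the bracket equals $-\varphi_z(s)$. Also $\psi_{\sigma'}(u)\ge-\Phi(\sigma')$ and $\psi_{\sigma'}(z)=-\Phi(\sigma)+(\sigma-\sigma')E(\sigma)$. Hence
$$\int_{\sigma'}^\sigma E(t)\,dt\le(\sigma-\sigma')E(\sigma)-(1+\sigma'\ell)\varphi_z(s).$$
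Dividing by $\sigma-\sigma'$ gives (3.1). ■

### 3.3 Restricted Symmetry

This subsection is used only for the unit-step inequalities. For $R,\delta\in(0,\infty]$, let $\alpha_{R,\delta}(h)\in[0,1]$ be the infimum of $D_h(x,u)/D_h(u,x)$ over distinct $x,u\in U$ such that
$$\|\nabla h(x)-\nabla h(u)\|\le R,\qquad D_h(x,u)+D_h(u,x)\le\delta.$$
Thus $\alpha_{\infty,\infty}(h)=\alpha(h)$. A different restriction, to the solution set, appears in [10].

**Example 3.4.** The following bounds cover the kernels of [2, Example 2.2]. They pass to separable sums, because each coordinate inherits the two constraints.

(i) For $h=|x|^p/p$ with $p>1$, we have $\alpha(h)>0$ (see also [17]). Indeed, the ratio is homogeneous of degree zero, is positive and continuous off the diagonal, and tends to $1$ at nonzero diagonal points.

(ii) For the Burg entropy $-\ln x$, we have $\alpha_{\infty,1/2}(h)\ge1/4$. The constraint $(x-u)^2/(xu)\le1/2$ means $u/x\in[1/2,2]$, so $h''$ varies by a factor of at most $4$ between $x$ and $u$.

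(iii) For the Boltzmann–Shannon, Fermi–Dirac and Hellinger entropies, $h^*(y)$ is $e^y$, $\ln(1+e^y)$ and $\sqrt{1+y^2}$, respectively. In each case $|(h^*)'''|\le\frac32(h^*)''$. Let $m(t)$, $t\in[0,1]$, be the second derivative of $h^*$ along a segment of length at most $R$. The two Bregman distances are $\int tm$ and $\int(1-t)m$, and
$$\int_0^1(2t-1)m=\int_0^1t(1-t)m'\le\frac{3R}2\int_0^1(1-t)m.$$
Hence $\alpha_{R,\infty}(h)\ge(1+3R/2)^{-1}$.

(iv) For the fractional power, $h''(x)=px^{p-2}$ with $0<p<1$. If $x\ge2u$, then $h'(x)-h'(u)\ge c_px^{p-1}$ for some $c_p>0$, and the sum of the two distances is at least $c_px^p/2$. For finite $R$ and small $\delta$, these bounds are incompatible with the constraints. As in (ii), $\alpha_{R,\delta}(h)\ge1/4$.

The next proof uses the classical argument for the doubling property of Young functions.

**Lemma 3.5 (reducing the step).** *If $a:=\alpha_{R,\delta}(h)>0$, $x\in U$ and $\|\nabla f(x)\|\le R$, then*
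$$\varphi_x'(\lambda)\ge a\min\{1,\lambda\}^{1/a}\min\{\delta,S_x(1)\}.$$

*Proof.* We may assume $\nabla f(x)\ne0$. We may also assume $\delta<\infty$, since the other case follows by a limit with $a$ fixed. By Lemma 2.1(i), there is $t_1\in(0,1]$ with $t_1<T_x$ and $S_x(t_1)=\min\{\delta,S_x(1)\}$. If $\lambda\ge t_1$, then $\varphi_x'(\lambda)\ge\varphi_x'(t_1)\ge S_x(t_1)$, which suffices.

On $(0,t_1]$, the definition of $a$ gives
$$(1+a)\varphi_x(t)\le t\varphi_x'(t)\le(1+1/a)\varphi_x(t).$$
So $\varphi_x(t)/t^{1+1/a}$ is nonincreasing there. For $\lambda<t_1$ it follows that
$$\varphi_x'(\lambda)\ge(1+a)\frac{\varphi_x(\lambda)}\lambda\ge(1+a)\lambda^{1/a}\varphi_x(t_1)\ge a\lambda^{1/a}S_x(t_1).\qquad\blacksquare$$

## 4 Global Linear Convergence without a Control Function

### 4.1 Arbitrary Kernels and the Exact Rate

Define
$$\Lambda(t):=\int_0^t\frac{dv}{1+v\ell},$$
so that $\Lambda(t)=\ell^{-1}\ln(1+t\ell)$ for $\ell\ne0$, and $\Lambda(t)=t$ for $\ell=0$.

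**Theorem 4.1.** *Let $h$ be any Legendre kernel. Assume* (LC), (WC) *and $0\le\varepsilon<\lambda\le1/L$. Suppose that $(\mathrm{SD}_\varepsilon)$ holds with constant $\mu$ on $X:=\{x\in U:f(x)\le f(x_0)\}$. Put*
$$m:=\min\{1,1+\varepsilon\ell\},\qquad q:=\exp\big(-2\mu m\,(\Lambda(\lambda)-\Lambda(\varepsilon))\big)<1.$$
*Then $\Delta(x_\lambda^+)\le q\Delta(x)$ for all $x\in X$, and hence $\Delta_k\le q^k\Delta_0$. In particular, under $(\mathrm{SD}_0)$,*
$$f(x_k)-\nu\le(1+\lambda\ell)^{-2\mu k/\ell}\,(f(x_0)-\nu)\qquad\forall k\ge0, \tag{4.1}$$
*where the factor is $e^{-2\mu\lambda k}$ if $\ell=0$.*

*Proof.* It suffices to treat $\varepsilon>0$, since the case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$. Fix $x\in X$ and take the path of Lemma 3.3. It lies in $X$ because $E$ is nondecreasing. We may assume $E(0)>0$.

Fix $0<\gamma<2\mu m$ and $\lambda'\in(\varepsilon,\lambda)$. Let $\sigma$ minimize the continuous function $Ee^{-\gamma\Lambda}$ on $[0,\lambda']$. We claim that $\sigma<\varepsilon$.

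Suppose instead that $\sigma\ge\varepsilon$. Let $0<s\le\varepsilon$ and $0\le v\le s$, and put $t=\sigma'+(1+\sigma'\ell)v\in[0,\sigma]$, with $\sigma'$ as in Lemma 3.3. By (3.2) and the identity $1+t\ell=(1+\sigma'\ell)(1+v\ell)$,
$$\Lambda(\sigma)-\Lambda(t)=\Lambda(s)-\Lambda(v)\le\frac{s-v}m.$$
The choice of $\sigma$ then gives
$$E(t)\ge E(\sigma)e^{-\gamma(s-v)/m}\ge E(\sigma)\Big(1-\frac{\gamma(s-v)}m\Big).$$
Averaging over $v$ and using (3.1), we obtain
$$\frac{\varphi_{z_\sigma}(s)}{s^2}\le\frac\gamma{2m}\,\Delta(z_\sigma)\qquad\forall s\in(0,\varepsilon].$$
Since $\gamma/(2m)<\mu$ and $\Delta(z_\sigma)>0$, this contradicts $(\mathrm{SD}_\varepsilon)$ at $z_\sigma$. The claim follows.

By the claim and the monotonicity of $E$ and $\Lambda$,
$$E(0)e^{-\gamma\Lambda(\varepsilon)}\le E(\sigma)e^{-\gamma\Lambda(\sigma)}\le E(\lambda')e^{-\gamma\Lambda(\lambda')}\le E(\lambda)e^{-\gamma\Lambda(\lambda')}.$$
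Letting $\lambda'\uparrow\lambda$ and $\gamma\uparrow2\mu m$ yields $\Delta(x_\lambda^+)\le q\Delta(x)$. ■

**Proposition 4.2 (sharpness).**

(i) (exact rate) *For all $L>0$, $\ell>-L$ and $\mu>0$, there is a pair $(f,h)$ on $\mathbb R$ satisfying* (LC), (WC) *and $(\mathrm{SD}_0)$ on $U$ with these constants, for which (4.1) is an equality for all $x_0$, all $k$ and all $\lambda\le1/L$.*

(ii) (necessity) *Assume* (WC). *If $\Delta(x_t^+)\le e^{-2\mu\Lambda(t)}\Delta(x)$ for all small $t>0$, then $(\mathrm{SD}_0)$ holds at $x$ with constant $\mu$.*

(iii) (role of (WC)) *There is a pair $(f,h)$ on $\mathbb R$ satisfying* (LC) *for every $L>0$ and $(\mathrm{SD}_0)$ on $U$, such that $\liminf_kk\Delta_k>0$ for all $x_0\in U$ and $\lambda>0$.*

*Proof.* (i) For $\ell=0$, take $h(x)=x\ln x-x$ and $f(x)=2\mu x$. Then $(f')^2/h''=2\mu f$ and $x_\lambda^+=e^{-2\mu\lambda}x$.

For $\ell\ne0$, take $f=-\ell h$ on $\operatorname{dom}h$, and $f=+\infty$ elsewhere. If $\ell=-2\mu$, let $h(x)=e^x$. Otherwise put $p=2\mu/(2\mu+\ell)$ and
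$$h(x)=\begin{cases}-x^p\ \text{ on }[0,\infty),&0<p<1,\\ |x|^p\ \text{ on }\mathbb R,&p>1,\\ x^p\ \text{ on }(0,\infty),&p<0.\end{cases}$$
In all cases $\nu=0$, and (LC) and (WC) hold. Since $p/(p-1)=-2\mu/\ell$, direct computation gives $(f')^2/h''=2\mu f$ wherever $f>0$, and shows that $f$ is a constant multiple of $|h'|^{-2\mu/\ell}$. Both facts also hold for $h=e^x$. A step multiplies $h'$ by $1+\lambda\ell$, so (4.1) is an equality.

(ii) By Lemma 2.1(iii), $(1+t\ell_+)\varphi_x'(t)\ge(2\mu t+o(t))\Delta(x)$. Integration gives $\varphi_x(s)\ge(\mu s^2+o(s^2))\Delta(x)$.

(iii) For $t>e$, let $F(t)=1/\ln\ln t$ and $\xi(t)=\int_t^\infty|F'(v)|v^{-2}dv$. Then $\xi$ is a decreasing diffeomorphism from $(e,\infty)$ onto $(0,\infty)$. Define $h$ and $f$ by
$$h'(\xi(t))=-t,\qquad f(\xi(t))=F(t),$$
taking limits at $0$. Then $h$ is Legendre, $\nu=0$ and $f'(\xi(t))=t^2$. Thus $f$ is concave, and (LC) holds for every $L$. Moreover,
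$$\frac{(f')^2}{h''}=t^2|F'(t)|=\frac{t}{\ln t\,\ln\ln t}\,F(t)\ge F(t),$$
which is $(\mathrm{SD}_0)$ with $\mu=1/2$. BG reads $t_{k+1}=t_k+\lambda t_k^2\le(1+\lambda)t_k^2$. Hence $1/\Delta_k=\ln\ln t_k\le k\ln2+O(1)$. ■

Theorem 4.1 also yields a linear rate for the longer steps allowed in [2].

**Corollary 4.3 (long steps).** *Assume* (LC), (WC) *and $(\mathrm{SD}_\varepsilon)$ on $X$ with $0\le\varepsilon<1/L$. Let $1<\lambda L<1+\alpha(h)$, and let $q_*$ be the factor of Theorem 4.1 for the step $1/L$. Then*
$$\Delta_{k+1}\le\Big[1-\Big(1-\frac{\lambda L}{1+\alpha(h)}\Big)\frac{1-q_*}{1+\ell_+/L}\Big]\Delta_k.$$

*Proof.* For $x\in X$, Theorem 4.1 and Lemma 2.1(iii) give $(1+\ell_+/L)\varphi_x'(1/L)\ge(1-q_*)\Delta(x)$. Since $\varphi_x'(\lambda)\ge\varphi_x'(1/L)$, Lemma 2.1(ii) completes the proof. ■

**Remark 4.4.** (a) If $\theta(t)=\theta_0t^2$ and $\mu=\theta_0\tau$, the factor (1.3) is $1-\mu\lambda(1+\alpha(h)-\lambda L)$. When $\alpha(h)=0$, its best value is $1-\mu/(4L)$. With $\lambda=1/L$, (4.1) gives $4^{-\mu/L}$ for $\ell=L$, and $e^{-2\mu/L}$ for convex $f$.

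(b) Exactness refers to the worst case over kernels. A fixed kernel may allow a better bound; see [11] for the Euclidean one. For a $\mu$-strongly convex function in the Euclidean setting, $\ell=-\mu$ and (4.1) gives the familiar sharp factor $(1-\lambda\mu)^2$.

(c) Lemma 3.3 also handles other Łojasiewicz inequalities. Assume (WC), $\lambda L\le1$, and $2\limsup_{s\downarrow0}\varphi_x(s)/s^2\ge\omega(\Delta(x))$ for $x\in X$ with $\Delta(x)>0$, where $\omega$ is continuous and positive on $(0,\infty)$. Wherever $E$ is positive and differentiable, letting $s\downarrow0$ in (3.1) gives $(1+\sigma\ell)E'(\sigma)\ge\omega(E(\sigma))$. The increment of a nondecreasing function is at least the integral of its derivative. Hence, as long as $\Delta_k>0$,
$$\int_{\Delta_k}^{\Delta_0}\frac{dr}{\omega(r)}\ge k\Lambda(\lambda).$$

### 4.2 The Unit-Step Inequalities

Theorem 4.1 transfers domination from small steps to larger ones. We now study the opposite transfer, which (1.2) postulates. We need only
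$$S_{x_k}(1)\ge\tau\Delta_k\qquad\forall k\ge0, \tag{4.2}$$
which follows from either (GD1) or (GD2). The rates below are not claimed to be sharp.

**Theorem 4.5.** *Assume* (LC), *(4.2) and $0<\lambda L<1+\alpha(h)$. For $a\in(0,1]$ put*
$$c:=1-\frac{\lambda L}{1+\alpha(h)},\qquad r(a):=c\,\tau a\min\{1,\lambda\}^{1/a}.$$

(i) *If $\alpha(h)>0$, then $\Delta_{k+1}\le(1-r(\alpha(h)))\Delta_k$. More generally, if $a:=\alpha_{\infty,\delta}(h)>0$, then $\Delta_k\le e^{\tau\Delta_0/\delta}e^{-r(a)k}\Delta_0$.*

(ii) *Suppose that, for some $z\in U$, $\rho>0$ and $M\ge0$,*
$$\langle\nabla f(x_k),u-x_k\rangle\le M\qquad\text{for all }k\text{ and all }\|u-z\|\le\rho. \tag{4.3}$$
*If $a:=\alpha_{R,\delta}(h)>0$ for some $\delta$ and some finite $R>M/\rho$, then there is $C$ such that*
$$\Delta_k\le C\exp\Big(-r(a)\Big(1-\frac M{\rho R}\Big)k\Big)\qquad\forall k.$$

(iii) *Let $h$ be arbitrary. Suppose that* (WC) *holds with $\ell\ge0$ and $L+\ell<1$, and that $\lambda L\le1$. With $\kappa:=(1-L-\ell)/2$ and $N:=\lceil1/(\kappa\lambda)\rceil$, we have $\Delta_{k+N}\le(1-\kappa\tau)\Delta_k$.*

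The slope bound (4.3) allows $\nabla f$ to be unbounded. By the gradient inequality, it holds for every convex $f$, with any closed ball in $U$. It also holds along bounded sequences when $f$ is the sum of a convex function and a function of class $C^1(\mathbb R^n)$.

*Proof.* (i) and (ii). Write $r=r(a)$, and take $R=\infty$ in (i). Call an index $j$ *good* if $\|\nabla f(x_j)\|\le R$. By Lemma 2.1(ii), $(\Delta_j)$ is nonincreasing. At a good index, Lemmas 2.1(ii) and 3.5 give
$$\Delta_{j+1}\le\Delta_j-r\min\{\Delta_j,\delta/\tau\}. \tag{4.4}$$
At most $\tau\Delta_0/(r\delta)$ good indices can have $\Delta_j>\delta/\tau$. If $G_k$ counts the good indices below $k$, it follows that
$$\Delta_k\le e^{\tau\Delta_0/\delta}e^{-rG_k}\Delta_0. \tag{4.5}$$
In (i) every index is good, so (4.4) and (4.5) prove both assertions.

For (ii), identity (2.1) gives
$$D_h(z,x_{j+1})-D_h(z,x_j)=D_h(x_j,x_{j+1})+\lambda\langle\nabla f(x_j),z-x_j\rangle.$$
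By Lemma 2.1, the first term on the right is at most $\lambda(\Delta_j-\Delta_{j+1})/c$. By (4.3), the second is at most $\lambda(M-\rho\|\nabla f(x_j)\|)$. Summation yields
$$\rho R\,(k-G_k)\le\rho\sum_{j<k}\|\nabla f(x_j)\|\le kM+\frac{D_h(z,x_0)}\lambda+\frac{\Delta_0}c.$$
Inserting the resulting lower bound on $G_k$ into (4.5) proves (ii).

(iii) We use the weighted telescoping of [16], followed by a comparison of envelopes as in [15]. It suffices to take $k=0$. By (LC), (WC) and (2.1), every $u\in U$ satisfies
$$\lambda(f(x_{j+1})-f(u))\le(1+\lambda\ell)D_h(u,x_j)-D_h(u,x_{j+1}).$$
Multiply by $(1+\lambda\ell)^{-j-1}$, sum over $j<N$, and use $f(x_N)\le f(x_{j+1})$. Bernoulli's inequality gives
$$\Big(\lambda\sum_{j=1}^N(1+\lambda\ell)^{-j}\Big)^{-1}\le\ell+\frac1{N\lambda}\le\ell+\kappa.$$
Consequently,
$$f(x_N)\le f(u)+(\ell+\kappa)D_h(u,x_0)\le f(x_0)+\langle\nabla f(x_0),u-x_0\rangle+(1-\kappa)D_h(u,x_0).$$
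Let $s=1/(1-\kappa)\in(1,1/L)$ and $u=(x_0)_s^+$. By (2.2), the convexity of $\varphi_{x_0}$ and (4.2),
$$\Delta_0-\Delta_N\ge\frac{\varphi_{x_0}(s)}s\ge\frac{s-1}s\,\varphi_{x_0}'(1)\ge\kappa\tau\Delta_0.\qquad\blacksquare$$

Our last result shows that [2, Theorem 4.3] becomes false if (1.2) is simply deleted. It also shows that (4.3) cannot be omitted from (ii), and that the constant $1$ in (iii) cannot be increased. Ding and Toh [12] found entropic mirror descent sequences with non-KKT accumulation points. The point here is that convergence to a nonoptimal point occurs although (GD1) and (GD2) hold everywhere.

**Proposition 4.6 (failure of the unit-step inequalities).** *Let $0<\eta\le1$. There are $n$ and a function $f$, continuous on $[0,\infty)^n$ and $C^\infty$ on its interior, with the following properties for $h(x)=\sum_i(x_i\ln x_i-x_i)$:*

(i) (LC) *and* (WC) *hold with $L=1+2\eta$ and $\ell=2\eta$;*

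(ii) *$f$ attains its minimum, and both* (GD1) *and* (GD2) *hold on $U$;*

(iii) *for all $x_0$ in a nonempty open set and all $\lambda\in(0,1/L]$, BG converges to a nonoptimal point.*

*Proof.* Write $x=(w,u_1,\dots,u_m)$ and $t=-\ln w$. The variable $t$ acts as a clock. At each time, some $u_i$ would be moved far by a unit step, which gives (ii). Each $u_i$ plays this role so rarely that all of them drift to zero.

*Construction.* We first choose an integer $m\ge4$ depending on $\eta$, as specified below, and then a small $d\in(0,1)$. Let
$$J(u)=u\ln u-(1+u)\ln\tfrac{1+u}2,\qquad J'(u)=\ln\tfrac{2u}{1+u},\qquad uJ''(u)=\tfrac1{1+u}.$$
Thus $J\ge J(1)=0$ and $J(0)=\ln2$. Choose smooth functions as follows.

- The function $p\ge0$ equals $r(1-\ln r)$ on $(0,\frac12]$, is constant on $[2,\infty)$, and satisfies $-1\le rp''(r)\le0$. Take $p'(r)=\zeta(-\ln r)$, where $\zeta$ is a mollification of the positive part by a narrow even kernel.
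- The cutoff $\chi$ is nonincreasing, equals $1$ on $[0,\frac14]$, and vanishes on $[\frac12,\infty)$.
- The function $b_i:\mathbb R\to[0,1]$ is $m$-periodic, vanishes on $[i-1,i]$, and equals $1$ outside $[i-2,i+1]+m\mathbb Z$.

With $K(x)=\chi(w)\prod_i\chi(u_i)$ and $Q(w,u)=dw\,p(u/(dw))$, define
$$f(x)=w+\sum_iJ(u_i)+(1+\eta)K(x)\sum_ib_i(t)\,Q(w,u_i).$$
This function extends continuously to the closed orthant. It is nonnegative and vanishes at $(0,1,\dots,1)$, whereas $f(0)=m\ln2$.

(i) We must show that the matrix $H=(\sqrt{x_ix_j}\,\partial_{ij}f)$ has its spectrum in $[-2\eta,1+2\eta]$. With $r=u/(dw)$, we have
$$Q=O(dw),\qquad Q_w=d(p-rp')=O(d),\qquad\sqrt u\,Q_u=\sqrt{dwr}\,p'=O(\sqrt{dw}),$$
$$wQ_{ww}=dr^2p''=O(d),\qquad\sqrt{wu}\,Q_{wu}=-\sqrt{dr}\,rp''=O(\sqrt d),\qquad uQ_{uu}=rp''.$$
The factor $Kb_i(t)$ is supported in $[0,\frac12]^{m+1}$. Its derivatives of order at most two are $O(w^{-j})$, where $j$ is the number of differentiations in $w$. The product rule gives
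$$H=\operatorname{diag}\Big(0,\ \Big(\tfrac1{1+u_i}+(1+\eta)Kb_i\,r_ip''(r_i)\Big)_{i\le m}\Big)+O(\sqrt d),$$
uniformly in $x$, where $r_i=u_i/(dw)$. The displayed entries are at most $1$. If $Kp''(r_i)\ne0$, then $u_i\le d$, so they are also at least $-\eta-d$. This proves (i) for small $d$.

(ii) Outside the cube $(0,\frac12)^{m+1}$, both $K$ and $\nabla K$ vanish. There the unit step is $w^+=w/e$ and $u_i^+=(1+u_i)/2$. The two Bregman distances between $w$ and $w^+$ are positive multiples of $w$. The two distances between $u$ and $(1+u)/2$, divided by $J(u)$, are continuous and positive for $u\ne1$. They have positive, possibly infinite, limits at $0$, $1$ and $\infty$. Summing over the coordinates gives (GD1) and (GD2) outside the cube.

Inside the cube, choose $i$ with $b_i(t)=0$. Since $\partial_{u_i}K\le0$, we have $\partial_{u_i}f\le J'(u_i)$, and so $u_i^+\ge(1+u_i)/2$. Both Bregman distances are therefore at least $(\sqrt{u_i^+}-\sqrt{u_i})^2\ge1/64$. As $f$ is bounded on the cube, (ii) follows.

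(iii) Put $Y_i=\ln(dw/u_i)$ and $T=t+\ln(1/d)+\frac32$, and consider the region
$$\Omega=\{x:\ t\ge12/\eta,\ \ Y_i\ge2T/\eta\text{ for all }i\}.$$
There $K=1$ and $Q(w,u_i)=u_i(1+Y_i)$. For small $d$ we therefore have, on $\Omega$,
$$\partial_wf=1+(1+\eta)d\sum_i\big(b_i-b_i'(1+Y_i)\big)e^{-Y_i}\in[\tfrac12,\tfrac32],\qquad\partial_{u_i}f\ge\ln u_i+(1+\eta)b_iY_i.$$
A step from $\Omega$ thus increases $t$ by an amount in $[\lambda/2,3\lambda/2]$. It also gives
$$Y_i^+=Y_i+\lambda(\partial_{u_i}f-\partial_wf)\ge Y_i+\lambda\big[((1+\eta)b_i-1)Y_i-T\big]\ge Y_i\big[1+\lambda\big((1+\eta)b_i-1-\tfrac\eta2\big)\big].$$
The last bracket is at least $e^{\lambda\eta/4}$ when $b_i=1$. Since $\lambda\le1/(1+2\eta)$, it is always at least $e^{\lambda\eta/4-A\lambda}$, for some $A>0$ depending only on $\eta$. We fix $m\ge88A/\eta$.

Start in the nonempty open set where $t_0>12/\eta$ and $Y_{i,0}>2e^{14A}T_0/\eta$ for all $i$. Suppose that $x_0,\dots,x_{k-1}\in\Omega$. Over these steps, $t$ advances by at most $3\lambda k/2$. For each $i$, it therefore meets at most $3\lambda k/(2m)+2$ of the intervals of length $3$ on which $b_i$ may differ from $1$. Each such interval contains at most $7/\lambda$ of the values $t_j$. Hence
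$$\ln\frac{Y_{i,k}}{Y_{i,0}}\ge\frac{\lambda\eta k}4-7A\Big(\frac{3\lambda k}{2m}+2\Big)\ge\frac{\lambda\eta k}8-14A.$$
Using $T_0\ge12/\eta$, we get
$$Y_{i,k}\ge\frac2\eta T_0e^{\lambda\eta k/8}\ge\frac2\eta\Big(T_0+\frac{3\lambda k}2\Big)\ge\frac{2T_k}\eta.$$
So $x_k\in\Omega$, and by induction all iterates stay in $\Omega$. Then $t_k\to\infty$ and $u_{i,k}\le dw_k\to0$. Thus $x_k\to0$, while $f(0)=m\ln2>\nu$. ■

## References

[1] M. Ahookhosh, A. Themelis and P. Patrinos, A Bregman forward-backward linesearch algorithm for nonconvex composite optimization: superlinear convergence to nonisolated local minima, *SIAM J. Optim.*, 31 (2021), pp. 653–685.

[2] H.H. Bauschke, J. Bolte, J. Chen, M. Teboulle and X. Wang, On linear convergence of non-Euclidean gradient methods without strong convexity and Lipschitz gradient continuity, *J. Optim. Theory Appl.*, 182 (2019), pp. 1068–1087. Numbering refers to the version of October 17, 2018.

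[3] H.H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Math. Oper. Res.*, 42 (2017), pp. 330–348.

[4] S.G. Bobkov, I. Gentil and M. Ledoux, Hypercontractivity of Hamilton–Jacobi equations, *J. Math. Pures Appl.*, 80 (2001), pp. 669–696.

[5] J. Bolte, S. Sabach, M. Teboulle and Y. Vaisbourd, First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems, *SIAM J. Optim.*, 28 (2018), pp. 2131–2151.

[6] H. Chen, J. Fan and A.M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536.

[7] H. Chen and A.M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035.

[8] Y. Chen, S. Chewi, A. Salim and A. Wibisono, Improved analysis for a proximal algorithm for sampling, arXiv:2202.06386.

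[9] S. Chewi, T. Le Gouic, C. Lu, T. Maunu, P. Rigollet and A.J. Stromme, Exponential ergodicity of mirror-Langevin diffusions, arXiv:2005.09669.

[10] J. Chirinos-Rodríguez, C. Daniele, C. Févotte and E. Soubies, On the linear convergence of Bregman proximal gradient methods with applications to Kullback–Leibler regression, arXiv:2607.05539.

[11] D. Cortild and L. Ketels, Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality, arXiv:2612.26582.

[12] K. Ding and K.-C. Toh, preprint on non-KKT accumulation in entropic mirror descent, 2026; as described in Y. Yamashita, S. Takahashi and A. Takeda, arXiv:2609.34773.

[13] Y. Elshiaty and S. Petra, Multilevel Bregman proximal gradient descent, arXiv:2506.03950.

[14] Y. Elshiaty and S. Petra, On relative smoothness in dually flat geometry, arXiv:2611.12182.

[15] I. Fatkhullin and N. He, Taming nonconvex stochastic mirror descent with general Bregman divergence, *AISTATS*, PMLR 238 (2024); arXiv:2402.17722.

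[16] H. Lu, R.M. Freund and Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, *SIAM J. Optim.*, 28 (2018), pp. 333–354.

[17] M. Nilsson and P. Giselsson, The symmetry coefficient of positively homogeneous functions, arXiv:2504.18296.

[18] Y.-S. Niu, Continuous-time dynamics of the difference-of-convex algorithm, arXiv:2604.06926.

[19] K. Oikonomidis, E. Laude and P. Patrinos, Forward-backward splitting under the light of generalized convexity, arXiv:2503.18098.

[20] B.T. Polyak, Gradient methods for minimizing functionals (in Russian), *Zh. Vychisl. Mat. Mat. Fiz.*, 3 (1963), pp. 643–653.

[21] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.
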